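# Explicit Thresholds for Delay-Optimal Scheduling with Bounded I.I.D. Arrivals and Adaptive Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a buffered link without fading, in which at most $A$ packets arrive per timeslot according to an i.i.d. process and power is convex in the transmission rate. Chen, Chen, Lee and Shroff showed that a threshold policy minimizes the average delay under an average power constraint. In this paper, we determine where the thresholds are. An explicit scalar recursion, driven by the Lagrange multiplier of the constraint, gives every threshold to within $A^2$ packets. This holds uniformly over arrival laws, convex power functions, buffer sizes and feasible constraints. The error is $O(A\log A)$ if the smallest and largest batches have probability at least $e^{-A}$, and it can be of order $A$. For nonlinear power functions, we give a closed form, with the same error, for the buffer size that a constraint requires. For a fixed arrival law and a fixed strictly convex power function, we obtain the optimal delay up to an additive constant, uniformly in the buffer size. If moreover the law has full support and the power function is generic, we count the segments of the tradeoff curve up to an additive constant.

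## I. Introduction

In this paper, we ask at which queue lengths a transmitter should raise its rate. Raising it early shortens the delay, but it wastes energy because power is convex in the rate. The switching points are the quantities that a designer has to set, and they determine how much buffer the link needs.

Markov decision models of this tradeoff go back to [2], [3], and monotonicity of the optimal rate is studied in [4]. Extending their work on Bernoulli arrivals [5], Chen, Chen, Lee and Shroff [1] treated arbitrary bounded i.i.d. arrivals. Their main result [1, Theorem 3] is that an optimal policy is threshold-based and randomizes in at most one state. Related structure has since been obtained for multi-state channels [6] and Markovian arrivals [7]. These results assert that thresholds exist and leave their values to a linear program or a search through policies. The general index algorithm of [8] is also such a search.

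Quantitative results are coarser. When the power budget exceeds its infimum by $\varepsilon$, Neely [9] and Vineeth and Mukherji [10] give upper and lower delay bounds of order $\log(1/\varepsilon)$ or $1/\varepsilon$, depending on the load, in related models with fading. Explicit solutions are available for birth–death queues [11] and Brownian models [12]. In those models the queue cannot jump over a threshold, whereas here one batch may cross many.

We strengthen [1, Theorem 3], in its own model, by locating all the thresholds. They lie within $A^2$ packets of an explicit one-parameter family. The parameter is the Lagrange multiplier of the power constraint, which we do not give in closed form. No limiting regime is assumed. For strictly convex power, the same estimates give the constants in the delay laws above on a link without fading. They also describe the effect of the arrival variance for small $\varepsilon$, a question raised in [1]. Fading and correlated arrivals are not treated.

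Our recursion is modeled on the one-parameter constructions of [11], [12]. The use of Cramér–Lundberg exponents to bound a queue, or to compare a random walk with Brownian motion, is classical [13], [14]. So is the passage from a relaxation to a constrained problem [15]. The new step is a conservation law for the optimality equation that holds exactly, whatever thresholds a batch crosses, together with bounds on its boundary terms that do not depend on the arrival law.

Section II gives the model, and Section III locates the thresholds. Section IV derives the consequences for the tradeoff curve. Section V contains examples and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

At the start of timeslot $n$ the buffer holds $q[n]\le Q$ packets. The scheduler sends $s[n]\in\{0,\dots,S\}$ of them, and then $a[n]$ packets arrive:
$$q[n+1]=q[n]-s[n]+a[n].$$
The $a[n]$ are i.i.d. copies of a variable $a$ on $\{0,\dots,A\}$, with probabilities $\alpha_0,\dots,\alpha_A$, mean $m$ and variance $\sigma^2$. We assume $S\ge A$. To exclude underflow and overflow, the *residual* $q[n]-s[n]$ must lie in $\{0,\dots,N\}$, where $N=Q-A\ge1$.

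Sending $s$ packets costs power $P_s$, which is convex with $P_0=0$. Put
$$c_s=P_s-P_{s-1},\qquad \Delta_s=c_{s+1}-c_s\ge0 .$$
Let $K\le A$ be the number of distinct values among $c_1,\dots,c_A$.

We assume $A\ge2$ and $\alpha_0\alpha_A>0$, which is only a normalization. If $\alpha_A=0$, decrease $A$ and $Q$ by the same amount. If the smallest batch is $a_0>0$, work with $a-a_0$ and the slopes $c_{a_0+1},\dots,c_S$, and send $a_0$ more packets in each slot. Appendix A shows that this loses nothing. If $A\le1$ after these reductions, sending everything at once is optimal.

Let $P$ be the average power of a policy and $D$ its average delay, that is, the average of $q[n]/m$. The average residual is then $m(D-1)$. The problem is
$$\min D\quad\text{subject to}\quad P\le P_{\rm th}. \tag{1}$$
Let $P_{\min}$ be the least achievable power. Sending everything at once uses power $P_{\max}=\mathbb EP_a$ and gives the least delay, $D=1$. The tradeoff curve $\mathcal L$ is the graph of the optimal value $D^*(P_{\rm th})$ on $[P_{\min},P_{\max}]$.

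A *threshold vector* $\boldsymbol y$ consists of integers $0=y_1\le\dots\le y_A\le N$. It defines the feasible policy
$$s(q)=\#\{s\in\{1,\dots,A\}: y_s+s\le q\}.$$
Thus a rate $1\le s<A$ is used exactly when $y_s\le q-s\le y_{s+1}$. In the notation of [1], $q_{\boldsymbol F}(s-1)=y_s+s-1$. Since $s(q)\ge1$ for $q\ge1$, a run of empty slots leads to state $0$. Hence these policies, and randomizations between them, are unichain.

## III. Explicit Thresholds for the Constrained Markov Decision Process

We first express the thresholds through marginal costs. We then locate them for the Lagrangian relaxation, and finally return to (1).

### A. Marginal Cost Analysis

For $\mu>0$, the relaxation is
$$G(\mu)=\min\{m(D-1)+\mu P\}. \tag{2}$$
Put $\gamma_s=\mu c_s$. Given $w(1)\le\dots\le w(N)$, let $u(1)\le\dots\le u(N+S)$ be the sorted list of these numbers together with $\gamma_1,\dots,\gamma_S$. This is the usual rule for the slopes of an infimal convolution. The optimality equation becomes
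$$w(y)=1+\mathbb E\,u(y+a),\qquad 1\le y\le N. \tag{3}$$
For $1\le s\le A$, define
$$y_s^-=\#\{y:w(y)<\gamma_s\},\qquad y_s^+=\#\{y:w(y)\le\gamma_s\}.$$
Call a threshold vector *$\mu$-admissible* if $\boldsymbol y^-\le\boldsymbol y\le\boldsymbol y^+$. A *step* raises one coordinate of a threshold vector by one.

**Lemma 1.**

1. Equation (3) has a unique nondecreasing solution, and $\boldsymbol y^\pm$ are threshold vectors.
2. Every $\mu$-admissible vector attains $G(\mu)$. So does every randomization between two such vectors that are one step apart.
3. For all large $\mu$, $\boldsymbol y^-$ equals a fixed vector $\boldsymbol y^\infty$, which attains $P_{\min}$. There is a chain of steps from $\boldsymbol 0$ to $\boldsymbol y^\infty$ in which any two consecutive vectors are admissible for a common $\mu$.

*Proof:* See Appendix A. ∎

### B. Explicit Thresholds for the Lagrangian Relaxation Problem

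For $1\le s<A$ with $s\ne m$, let $\theta_s$ be the nonzero root of
$$\mathbb E\,e^{\theta(a-s)}=1,$$
and put $\beta_s=(s-m)/\theta_s>0$. If $m$ is an integer, put $\theta_m=0$ and $\beta_m=\sigma^2/2$. The $\theta_s$ increase with $s$, because $\theta^{-1}\ln\mathbb Ee^{\theta a}$ increases with $\theta$. Also,
$$\Theta:=\max_s|\theta_s|\le\ln\frac1{\min\{\alpha_0,\alpha_A\}}.$$

For $\xi\ge0$, define $\varphi_s$, the *width* $\ell_s(\xi)\ge0$ and the map $T_s$ by
$$\varphi_s(\xi,r)=\xi e^{-\theta_sr}+\int_0^re^{-\theta_sz}dz,$$
$$\int_0^{\ell_s(\xi)}\varphi_s(\xi,r)\,dr=\mu\beta_s\Delta_s,\qquad T_s(\xi)=\varphi_s(\xi,\ell_s(\xi)). \tag{4}$$
Explicitly, $\ell_m(\xi)=\sqrt{\xi^2+\mu\sigma^2\Delta_m}-\xi$. For $s\neq m$, the width is the nonnegative root of
$$\ell+(\xi-1/\theta_s)(1-e^{-\theta_s\ell})=\mu(s-m)\Delta_s .$$

Starting from $\xi_A\ge0$, run the recursion
$$\xi_s=T_s(\xi_{s+1}),\qquad t_s=\sum_{i=1}^{s-1}\ell_i(\xi_{i+1}). \tag{5}$$
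Let $t_s(\mu)$ be the output for the smallest $\xi_A\ge0$ that gives $t_A\le N$. Appendix B shows that $t_A$ is continuous and nonincreasing in $\xi_A$ and tends to zero, so this is well defined. For a large buffer, $\xi_A=0$ and a single pass suffices.

**Theorem 1.** There is an absolute constant $C$ such that, with
$$B=\min\{AK,\ CA\ln(2+A\Theta)\}\le A^2,$$
every $\mu>0$ and every $\mu$-admissible vector satisfy
$$|y_s-t_s(\mu)|\le B,\qquad s=1,\dots,A. \tag{6}$$

*Proof:* See Appendix B. ∎

An error of order $A$ does occur. Take $A$ even, $\alpha_0=\alpha_A=1/2$, $P_s=s+(s-A/2)^+$, $N\ge A$ and $\mu<1$. Then $w(1)\ge1+\gamma_1>\gamma_A$, so $\boldsymbol y^\pm=\boldsymbol 0$, while $t_A=\sqrt\mu\,A/2$. Here $K=2$.

### C. Explicit Thresholds for the Constrained Problem

We can now state the main result.

**Theorem 2.** For every $P_{\rm th}\in[P_{\min},P_{\max}]$ there is a $\mu>0$ such that $-\mu/m$ is the slope of a supporting line of $\mathcal L$ at $P_{\rm th}$, and the following hold.

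1. Problem (1) is solved by the policy of a threshold vector satisfying (6), modified in at most one state. That state is $y_s+s$ for some $s$, and the policy randomizes there between the rates $s-1$ and $s$.
2. If any optimal stationary policy uses a rate $1\le s<A$ in state $q$ with positive long-run frequency, then
$$t_s(\mu)-B\le q-s\le t_{s+1}(\mu)+B.$$

*Proof:* A step that raises $y_s$ changes only the action in state $y_s+s$, from $s$ to $s-1$. Interpolate each step of the chain in Lemma 1 by randomizing in that state. All these policies are unichain, so the power moves continuously from $P_{\max}$ to $P_{\min}$. One of them therefore has power $P_{\rm th}$, and it attains $G(\mu)$ for some $\mu>0$.

Every policy satisfies $m(D-1)\ge G(\mu)-\mu P$. Hence the chosen policy solves (1) and lies on a supporting line of slope $-\mu/m$. Theorem 1 gives (6).

Any other optimal stationary policy also attains $G(\mu)$. Each pair $(q,s)$ of positive frequency must then give equality in the optimality inequality (9) of Appendix A. This forces $y_s^-\le q-s\le y_{s+1}^+$, and Theorem 1 applies. ∎

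## IV. Buffer Size and the Optimal Tradeoff Curve

Let $\bar P$ be the value at $m$ of the linear interpolation of $P_s$. By Jensen's inequality, no policy uses less power. Define
$$\psi_s=\bar P-P_s-c_s(m-s)\ge0,\qquad\text{so that}\qquad\psi_{s+1}-\psi_s=(s-m)\Delta_s .$$
For $\varepsilon>0$, put
$$\omega_s(\varepsilon)=\begin{cases}\dfrac1{\theta_s}\ln\dfrac{\varepsilon+\psi_{s+1}}{\varepsilon+\psi_s},&s\ne m,\\[2mm] \dfrac{\sigma^2\Delta_m}{2\varepsilon},&s=m,\end{cases}\qquad \Omega(\varepsilon)=\sum_{s=1}^{A-1}\omega_s(\varepsilon).$$
Each $\omega_s$ is nonnegative and nonincreasing, and $\Omega$ is strictly decreasing if $K\ge2$.

**Theorem 3.** Let $K\ge2$ and $\varepsilon_N=P_{\min}-\bar P$. Then $\varepsilon_N>0$, $y_A^\infty=N$, and
$$\Big|y_s^\infty-\sum_{i<s}\omega_i(\varepsilon_N)\Big|\le B,\qquad s=1,\dots,A.$$
The constraint $P_{\rm th}=\bar P+\varepsilon$ is feasible if $Q\ge A+\Omega(\varepsilon)+B$, and infeasible if $Q<A+\Omega(\varepsilon)-B$.

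*Proof:* See Appendix C. ∎

For the next two theorems, fix the arrival law and a power function with $\Delta_1,\dots,\Delta_{A-1}>0$. Terms $O(1)$ may depend on these, but not on $Q$ or $P_{\rm th}$. Set
$$j=\lceil m\rceil,\qquad k=\lfloor m\rfloor+1,\qquad b_-=1/|\theta_{j-1}|,\qquad b_+=1/\theta_k,$$
with $b_-=0$ if $j=1$ and $b_+=0$ if $k=A$. Let $V=\sigma^2\Delta_m$ if $m$ is an integer, and $V=0$ otherwise.

Now $\psi_s$ vanishes exactly for $s\in\{j,k\}$. For $0<\varepsilon\le P_{\max}-\bar P$ it follows that, whenever the indices are in range,
$$\omega_{j-1}=b_-\ln\tfrac1\varepsilon+O(1),\qquad \omega_k=b_+\ln\tfrac1\varepsilon+O(1),\qquad\omega_m=\tfrac V{2\varepsilon}, \tag{7}$$
and all other $\omega_s$ are bounded. The smallest sufficient buffer is therefore $V/(2\varepsilon)+(b_-+b_+)\ln(1/\varepsilon)+O(1)$.

**Theorem 4.** Under these assumptions, for every $Q$ and every $P_{\rm th}=\bar P+\varepsilon\in[P_{\min},P_{\max}]$,
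$$D^*(P_{\rm th})=\frac V{4m\varepsilon}+\frac{b_-}m\ln\frac1\varepsilon+O(1). \tag{8}$$

*Proof:* See Appendix D. ∎

Thus, once the buffer makes a constraint feasible, enlarging it saves only a bounded amount of delay. At integer load the leading term is proportional to the variance. At other loads it is governed by $b_-$.

**Theorem 5.** Under the same assumptions, $\mathcal L$ has at most $M=\sum_sy_s^\infty$ segments, and
$$M=\begin{cases}\Big(A-k+\dfrac{b_-}{b_-+b_+}\Big)Q+O(1),&m\notin\mathbb Z,\\[2mm](A-m)Q+(b_--b_+)\ln Q+O(1),&m\in\mathbb Z.\end{cases}$$
If all $\alpha_a>0$, there are exactly $M$ segments, unless $(c_1,\dots,c_A)$ lies in a countable union of hyperplanes determined by the arrival law.

*Proof:* See Appendix E. ∎

## V. Numerical Results

We first compare the formulas with a solvable case. Let $A=2$ and $\alpha_0=\alpha_2=1/2$. Under the vector $(0,L)$ the residual is uniform on $\{0,\dots,L\}$, so $D=1+L/2$ and $\varepsilon=\Delta_1/(2L+2)$. For a large buffer the optimal $L$ satisfies $L(L+1)\le\mu\Delta_1\le(L+1)(L+2)$, while (5) gives $t_2=\sqrt{\mu\Delta_1}$. Also $\Omega(\varepsilon_N)=N+1$, and $D=\Delta_1/(4\varepsilon)+1/2$ at each vertex, in agreement with Theorems 3 and 4.

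Next take the M-PSK powers of [1], namely $P_1,P_2,P_3=9.0,\ 18.2,\ 59.5$ in units of $10^{-14}$ J. Here $B\le9$. Consider two arrival laws of mean $1.5$.

| $(\alpha_0,\alpha_1,\alpha_2,\alpha_3)$ | $\sigma^2$ | $b_-$ |
|---|---|---|
| $(1/8,\ 3/8,\ 3/8,\ 1/8)$ | $0.75$ | $0.693$ |
| $(0.02,\ 0.71,\ 0.02,\ 0.25)$ | $0.79$ | $0.375$ |

For the first law, $Q=100$ and $\mu=4$ give $t_2\approx0.3$ and $t_3\approx65.2$. The second law has the larger variance. Nevertheless, by (8), its optimal delay tends to about $54\%$ of that of the first as $\varepsilon\to0$, provided the buffer keeps both constraints feasible.

## VI. Conclusion

For bounded i.i.d. arrivals and convex power, we located the delay-optimal thresholds with an error bounded in terms of the largest batch alone. Under the assumptions of Section IV, this gave the required buffer size, the optimal delay and the number of segments of the tradeoff curve, each up to an additive constant. It remains open whether the logarithm in $B$ is needed, and whether a similar recursion exists for fading channels or Markovian arrivals.

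## Appendix A: Proof of Lemma 1

Set $w(0)=-\infty$ and $w(N+1)=+\infty$.

**Part I. Existence and uniqueness.** The right side of (3) defines a continuous, order-preserving map on nondecreasing vectors. It raises the constant vector $\gamma_1$. It does not raise the vector $\gamma_S+y/\alpha_0$, because $(y+a-S)^+\le y-\mathbf 1\{a=0\}$. Monotone iteration gives a solution between the two.

Any solution has $w(1)\ge1+u(1)$. Hence $u(1)=\gamma_1<w(1)$ and $y_1^\pm=0$.

Suppose that $w,w'$ are solutions and that $d=\max(w-w')>0$ is first attained at $y$. Then $u\le u'+d$. The first $y$ entries of $u'$ are $\gamma_1,\dots,\gamma_s$ and $w'(1),\dots,w'(y-s)$ for some $s\ge1$. Therefore
$$u(y)\le\max\{\gamma_s,w(y-s)\}<u'(y)+d.$$
As $\alpha_0>0$, (3) gives $w(y)<w'(y)+d$, a contradiction.

**Part II. Optimality.** Put $U(q)=\sum_{i\le q}u(i)$ and $G=\mathbb EU(a)$. Summing (3) gives $\sum_{i\le y}w(i)=y+\mathbb EU(y+a)-G$. Since $U(y+s)$ is the sum of the $y+s$ smallest entries of the list,
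$$y+\mu P_s+\mathbb EU(y+a)\ge G+U(y+s). \tag{9}$$
Equality holds exactly when $\gamma_1,\dots,\gamma_s,w(1),\dots,w(y)$ can be taken as those entries. Averaging (9) along a trajectory shows that every policy has cost at least $G$.

An admissible vector has $w(y_s)\le\gamma_s\le w(y_s+1)$. We can thus order the list so that
$$u(y_s+s)=\gamma_s,\qquad u(y+s)=w(y)\quad(y_s<y\le y_{s+1}). \tag{10}$$
Its policy gives equality in (9) on the closed set $\{q\le y_A+A\}$, which contains the recurrent class. Its cost is therefore $G$, and $G=G(\mu)$. For a randomization across one step, use the closed set of the larger vector.

In the reduction of Section II, placing $\gamma_1,\dots,\gamma_{a_0}$ at the front of the list turns a solution of (3) for $a-a_0$ into a solution for $a$. Inequality (9) then shows that the shifted policies are optimal.

**Part III. The chain.** The vector $w/\mu$ solves (3) with $1/\mu$ in place of $1$ and $c_s$ in place of $\gamma_s$. It is nonincreasing in $\mu$ by monotone iteration, and continuous by uniqueness and local boundedness.

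Hence $\boldsymbol y^-(\mu)$ is nondecreasing and left-continuous, and its right limit is at most $\boldsymbol y^+(\mu)$. It equals $\boldsymbol 0$ when $1+\gamma_1>\gamma_A$. Being bounded, it is eventually a constant $\boldsymbol y^\infty$. This vector is optimal for all large $\mu$, so it minimizes power. Fill each jump of $\boldsymbol y^-$ by steps, raising coordinates of larger index first. This gives the chain. ∎

## Appendix B: Proof of Theorem 1

It suffices to treat $\boldsymbol y=\boldsymbol y^-$ and $\boldsymbol y=\boldsymbol y^+$. Subsection A records the properties of (5). Subsection B constructs exact counterparts $x_s$ of the $\xi_s$. Subsections C and D show that they nearly obey (5), and Subsection E matches the boundary conditions.

### A. Properties of the Recursion

Since $\partial_r\varphi_s=1-\theta_s\varphi_s$, (4) gives
$$T_s(\xi)=\xi+\ell_s(\xi)-\mu(s-m)\Delta_s. \tag{11}$$
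Thus $\xi_s+t_s-\mu\psi_s$ does not depend on $s$.

If $\Delta_s=0$, then $\ell_s=0$ and $T_s$ is the identity. Otherwise,
$$\ell_s'(\xi)=-\frac{\int_0^{\ell_s}e^{-\theta_sr}dr}{\varphi_s(\xi,\ell_s)}\in[-1,0].$$
So $T_s$ is nondecreasing and $1$-Lipschitz. As $\xi\to\infty$, we have $\ell_s\to0$ and $T_s\to\infty$. This proves the properties of $t_A$ stated after (5).

### B. Two Conservation Laws

Extend $u$ by $u(z)=u(\lceil z\rceil)$ on $(0,Q]$, by $-\infty$ to the left and by $+\infty$ to the right. For $1\le i\le A$, define
$$\nu_i(r)=\begin{cases}\mathbb E\,(u(y_i+a-r)-\gamma_i)^+,&r>0,\\ \mathbb E\,(\gamma_i-u(y_i+a-r))^+,&r<0.\end{cases}$$
By (10), $\nu_i$ is supported on $[1-i,A-i]$. It is nondecreasing on the negative axis. Put
$$h_\theta(r)=\int_0^re^{\theta z}dz,\qquad x_i=\int\nu_i\ge0,\qquad J_i(\theta)=\int\nu_ih_\theta,$$
$$\Gamma_\theta(x,v)=\int_0^v(x+r)e^{\theta r}dr .$$
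The last function is strictly increasing in $v\ge-x$.

At the last threshold we have
$$y_A<N\ \Longrightarrow\ x_A\le A. \tag{12}$$
Indeed, $w(y_A+1)$ is at least $\gamma_A$ and at least $u(y_A+1+A)$. So (3) gives
$$\nu_A(0-)\le\mathbb E\,[w(y_A+1)-u(y_A+1+a)]=1,$$
and $\nu_A$ is nondecreasing on its support in $[1-A,0]$.

**Lemma 2.** For every $i$,
$$x_i+y_i-\mu\psi_i=G-\mu\bar P. \tag{13}$$
Moreover, let $s<A$, $\theta=\theta_s$, $L=y_{s+1}-y_s$, $v\ge-x_{s+1}$ and $v'=T_s(x_{s+1}+v)-x_s$. Then
$$\Gamma_\theta(x_s,v')-J_s(\theta)=e^{-\theta L}\big[\Gamma_\theta(x_{s+1},v)-J_{s+1}(\theta)\big]. \tag{14}$$

*Proof:* For real $y\in[y_s,y_{s+1}]$ and real $\lambda$, define the oriented integrals
$$X(y,\lambda)=\mathbb E\int_s^a(u(y+z)-\lambda)\,dz,\qquad J(y,\lambda)=\mathbb E\int_s^a(u(y+z)-\lambda)\,h_\theta(a-z)\,dz .$$
Substitute $r=a-z$ and use (10). At $(y_i,\gamma_i)$, for $i\in\{s,s+1\}$, the two integrals equal $x_i$ and $J_i(\theta)$. Equality in (9), with linear interpolation between integers, gives
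$$X(y,\lambda)=G-y-\mu P_s+\lambda(s-m).$$
This proves (13).

The definitions of $\theta_s$ and $\beta_s$ give $\mathbb Eh_\theta(a-s)=0$ and $\mathbb E\int_0^{a-s}h_\theta=\beta_s$, also when $\theta=0$. Write
$$J=\mathbb E\int_{y+s}^{y+a}(u(z)-\lambda)\,h_\theta(y+a-z)\,dz$$
and differentiate. Both boundary terms vanish and $h_\theta'=1+\theta h_\theta$, so
$$\partial_yJ=X+\theta J,\qquad\partial_\lambda J=-\beta_s. \tag{15}$$
Extend $X$ affinely to the plane, and extend $J$ by the first equation. The second equation persists because $\partial_\lambda X=\theta\beta_s$. Thus $\Phi=e^{-\theta y}J$ has gradient $e^{-\theta y}(X,-\beta_s)$.

With $\xi=x_{s+1}+v$, consider the curve
$$y=y_{s+1}-v-r,\qquad\lambda=\gamma_{s+1}-\beta_s^{-1}\int_0^r\varphi_s(\xi,z)\,dz,\qquad0\le r\le\ell_s(\xi).$$
Along it, $X=\xi+r-\theta\int_0^r\varphi_s=\varphi_s(\xi,r)$, so $\Phi$ is constant. At its end $\lambda=\gamma_s$ and $X=T_s(\xi)$, so $y=y_s-v'$. Finally, integrating $\partial_y\Phi$ gives
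$$\Phi(y_i-z,\gamma_i)=e^{-\theta y_i}\big[J_i(\theta)-\Gamma_\theta(x_i,z)\big].$$
Equating the values at the two ends of the curve yields (14). ∎

### C. The Error at One Rate

For $i\in\{s,s+1\}$ and every $\theta$, we claim that
$$\frac{x_i}s\,\Gamma_\theta(s,-s)\le J_i(\theta)\le\Gamma_\theta(x_i,A-s). \tag{16}$$
The function $\nu_i$ is supported on $[-s,A-s]$. Hence $J_i\le x_ih_\theta(A-s)$, which gives the upper bound. For the lower bound, discard $r>0$ and apply Chebyshev's integral inequality to the nondecreasing functions $\nu_i$ and $h_\theta$ on $(-s,0)$, noting that
$$\int_{-s}^0h_\theta=-\int_{-s}^0(s+z)e^{\theta z}dz=\Gamma_\theta(s,-s)<0.$$
If $x_i\ge s$, then $x_i(s+z)/s\le x_i+z$ for $z\le0$. In that case,
$$\Gamma_\theta(x_i,-s)\le J_i(\theta). \tag{17}$$

**Lemma 3.** $|x_s-T_s(x_{s+1})|\le A$.

*Proof:* We use (14) and the fact that $T_s$ is $1$-Lipschitz. Write $\theta=\theta_s$.

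Take $v=A-s$. By (16), $\Gamma_\theta(x_s,v')\ge J_s$. This gives $v'\ge-s$, by (17) if $x_s\ge s$ and by $v'\ge-x_s$ otherwise. Hence $T_s(x_{s+1})\ge x_s-A$. For the opposite inequality there are three cases.

1) Suppose $x_{s+1}\ge s$, and take $v=-s$. By (17) and (16), $\Gamma_\theta(x_s,v')\le J_s\le\Gamma_\theta(x_s,A-s)$. So $v'\le A-s$, and $T_s(x_{s+1})\le x_s+A$.

2) Suppose $x_{s+1}<s$ and $\theta\ge0$, and take $v=0$. By (16), the right side of (14) is at most $s^2/2$. If $v'>A$, the left side exceeds $\int_{A-s}^Ar\,dr\ge s^2/2$. So $v'\le A$.

3) Suppose $x:=x_{s+1}<s$ and $\theta=-\eta<0$. Define
$$R(\xi,v)=\int_v^\infty(\xi+r)e^{-\eta r}dr=\eta^{-2}(1+\eta(\xi+v))e^{-\eta v}.$$
Letting $v\to\infty$ in (14) and using (16) gives
$$R(x_s,A-s)\le R(x_s,0)-J_s=e^{\eta L}\,[R(x,0)-J_{s+1}].$$
Subtracting (14) at $v=0$ from this equality gives $R(x_s,v')=e^{\eta L}R(x,0)$. By (16) again,
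$$\frac{R(x_s,v')}{R(x_s,A-s)}\ge\frac{1+\eta x}{1+(x/s)(e^{\eta s}-1)}\ge(1+\eta s)e^{-\eta s}.$$
The last step holds because the middle fraction decreases in $x\in[0,s]$. The formula for $R$ also gives $R(x_s,A)/R(x_s,A-s)\le(1+\eta s)e^{-\eta s}$. Since $R(x_s,\cdot)$ is strictly decreasing on $[-x_s,\infty)$, we get $v'\le A$. ∎

For $p\le p'$, let
$$\delta(p,p')=|x_p-T_p\circ\dots\circ T_{p'-1}(x_{p'})|.$$
The Lipschitz property gives $\delta(p,p')\le\delta(p,i)+\delta(i,p')$ for $p\le i\le p'$. If $\Delta_s=0$, then $y_s=y_{s+1}$, and (13) gives $\delta(s,s+1)=0$. Therefore
$$\delta(1,s)+\delta(s,A)\le A(K-1). \tag{18}$$

### D. The Error over Many Rates

In this subsection all implied constants are absolute.

**Lemma 4.** $\delta(p,p')=O(A\ln(2+A\Theta))$.

*Proof:* **Part I. Suppose $x_i\ge2A$ for all $p\le i\le p'$.** By (16) and (17), for each $\theta$ there is a unique $v=v_i(\theta)\in[-A,A]$ with $\Gamma_\theta(x_i,v)=J_i(\theta)$. By Fubini's theorem,
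$$\Gamma_\theta(x_i,v)-J_i(\theta)=\int_{-A}^Ae^{\theta z}\chi(z)\,dz,\qquad\chi(z)=\begin{cases}\int_{-A}^z\nu_i+z^+,&z<v,\\-\int_z^A\nu_i+(-z)^+,&z>v.\end{cases}$$
For $z<0$, monotonicity of $\nu_i$ gives $\int_z^A\nu_i\ge x_i|z|/A\ge|z|$. Thus $\chi\ge0$ to the left of $v$ and $\chi\le0$ to the right, and $|\chi|\le x_i+A$.

The two sides cancel in the integral. Estimating the side on which $\theta(z-v)\le0$, we get
$$\int_{-A}^A e^{\theta(z-v)}|\chi(z)|\,dz\le2(x_i+A)\min\{2A,1/|\theta|\}.$$
Implicit differentiation gives $(x_i+v)\,dv/d\theta=-\int ze^{\theta(z-v)}\chi(z)\,dz$. Hence $|dv/d\theta|\le6A\min\{2A,1/|\theta|\}$.

By (14), $T_i(x_{i+1}+v_{i+1}(\theta_i))=x_i+v_i(\theta_i)$. Since the $\theta_i$ increase,
$$\delta(p,p')\le2A+\sum_{p<i<p'}|v_i(\theta_i)-v_i(\theta_{i-1})|\le2A+6A\int_{-\Theta}^\Theta\min\{2A,1/|\theta|\}\,d\theta .$$
This has the required order.

**Part II. Suppose $x_p<2A$ and $x_{p'}<2A$.** It suffices to show that $T_p\circ\dots\circ T_{p'-1}(0)=O(A)$. Put $\theta_*=1/(8A)$. When $\varphi_i\ge8A$, we have $\partial_r\varphi_i\le(\theta_*-\theta_i)\varphi_i$. So (4) bounds this composition by
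$$8A+\sum_{p\le i<p'}(\theta_*-\theta_i)^+\mu\beta_i\Delta_i. \tag{19}$$
Terms with $\theta_i\ge\theta_*$ vanish. By (13), a term with $\theta_i\le-\theta_*$ is at most $2\mu(m-i)\Delta_i\le2(x_i-x_{i+1})$, so these terms sum to at most $4A$. The remaining indices, if any, form an interval $i_0\le i<i_1$ on which $|\theta_i|<\theta_*$, and $x_{i_0}\le x_p<2A$.

For each such $i$, consider $Z=X+\theta_iJ$ on $[y_i,y_{i+1}]$. By (15), $Z$ does not depend on $\lambda$ and satisfies $Z'=\theta_iZ-1$. At an endpoint $y_l$ it equals $\int\nu_l(r)e^{\theta_ir}dr\ge0$. Solving backwards shows that $Z\ge0$ throughout.

Follow $Z$ from $y_{i_0}$ to $y_{i_1}$. It starts below $2Ae^{1/8}$. At threshold $i$ it grows by a factor of at most $e^{A(\theta_i-\theta_{i-1})}$, and these bounds have product at most $e^{1/4}$. Between thresholds, $Z'\le-1/2$ as long as $Z\le4A$. Hence $Z\le3A$ throughout, its upward jumps total at most $A$, and $y_{i_1}-y_{i_0}\le8A$.

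It follows that $x_i\le4A$ for $i_0\le i\le i_1$. So $J_i=O(A^2)$ and $dJ_i/d\theta=O(A^3)$ on $[-\theta_*,\theta_*]$. By (15),
$$\mu\beta_i\Delta_i=\int_{y_i}^{y_{i+1}}Z\,dy+J_i(\theta_i)-J_{i+1}(\theta_i).$$
Summing over $i_0\le i<i_1$ gives $O(A^2)+O(A^3\theta_*)=O(A^2)$. These indices therefore contribute $O(A)$ to (19).

**Part III. The general case.** If some $x_i<2A$ in $[p,p']$, apply Part II between the first and the last such index. Apply Lemma 3 to the at most two adjoining rates, and Part I to the rest. Subadditivity completes the proof. ∎

### E. Matching the Boundary Conditions

By (18) and Lemma 4, a suitable absolute $C$ gives $\delta(1,s)+\delta(s,A)\le B-A$.

Run (5) from any $\xi_A\ge0$, and put $\zeta_s=x_s-\xi_s$. By (11), (13) and $y_1=t_1=0$, we have $y_s-t_s=\zeta_1-\zeta_s$. Compositions of the $T_i$ are nondecreasing and $1$-Lipschitz, so
$$\zeta_1=\kappa\zeta_s+e_1,\qquad\zeta_s=\kappa'\zeta_A+e_2,$$
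where $\kappa,\kappa'\in[0,1]$ and $|e_1|+|e_2|\le B-A$. This gives two expressions:
$$y_s-t_s=e_1-(1-\kappa)e_2-(1-\kappa)\kappa'\zeta_A, \tag{20}$$
$$y_s-t_s=(y_A-t_A)-e_2+(1-\kappa')\zeta_A. \tag{21}$$

Now take the $\xi_A$ that defines $t_s(\mu)$.

1) If $0\le\zeta_A\le A$, then (20) gives (6).

2) If $\zeta_A>A$, then $y_A=N\ge t_A$ by (12). So (20) gives the upper bound in (6), and (21) the lower bound.

3) If $\zeta_A<0$, then $\xi_A>0$, so $t_A=N\ge y_A$. Now (20) gives the lower bound, and (21) the upper bound. ∎

## Appendix C: Proof of Theorem 3

Fix $N$ and let $\mu\to\infty$, so that $\boldsymbol y^-=\boldsymbol y^\infty$ and $G/\mu\to P_{\min}$. Run (5) from $\xi_A=x_A$. Then $|\xi_s-x_s|\le B$, and $|t_s-y_s^\infty|\le B$ by (20). By (13), $\xi_s/\mu\to\varepsilon_N+\psi_s$.

The widths are bounded, so along a subsequence they converge to numbers $\hat\omega_s$. Dividing (4) by $\mu$ gives
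$$(\varepsilon_N+\psi_{s+1})\int_0^{\hat\omega_s}e^{-\theta_sr}dr=\beta_s\Delta_s,\qquad\varepsilon_N+\psi_s=(\varepsilon_N+\psi_{s+1})e^{-\theta_s\hat\omega_s}.$$
Some $\Delta_s$ is positive, so all the numbers $\varepsilon_N+\psi_s$ are positive. Since $\psi_{\lceil m\rceil}=0$, we get $\varepsilon_N>0$. Solving the equations gives $\hat\omega_s=\omega_s(\varepsilon_N)$, which proves the estimate of $y_s^\infty$.

Also $x_A\to\infty$, so $y_A^\infty=N$ by (12). Thus $|N-\Omega(\varepsilon_N)|\le B$. The constraint is feasible exactly when $\varepsilon\ge\varepsilon_N$, that is, when $\Omega(\varepsilon)\le\Omega(\varepsilon_N)$. The last claim follows. ∎

## Appendix D: Proof of Theorem 4

**Part I. Lower bound.** For any $\mu>0$, run (5) from $\xi_A=0$. Since $x_A\ge0$, we have $x_1\ge\xi_1-B$. By (11), (13) and $\psi_j=0$,
$$m(D^*-1)\ge G-\mu\bar P-\mu\varepsilon\ge\xi_j+t_j-B-\mu\varepsilon .$$
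For $s>m$ we have $T_s(\xi)\le\max\{\xi,1/\theta_s\}$, so $\xi_k=O(1)$. Hence
$$\xi_j=\sqrt{\xi_k^2+\mu V}=\sqrt{\mu V}+O(1).$$

If $j>1$, put $\eta=1/b_-$. Then $1+\eta\xi_{j-1}=(1+\eta\xi_j)e^{\eta\ell_{j-1}}$, while $\xi_{j-1}\ge\mu(m-j+1)\Delta_{j-1}$ by (11). Consequently,
$$t_j\ge b_-\ln\frac{\mu}{1+\xi_j}-O(1).$$
This also holds if $j=1$. Choose $\mu=V/(4\varepsilon^2)$ if $V>0$, and $\mu=1/\varepsilon$ otherwise. The lower bound in (8) follows.

**Part II. Upper bound.** Let $N'\le N$ be the smallest positive integer with $\varepsilon_{N'}\le\varepsilon$. Use the vector $\boldsymbol y=\boldsymbol y^\infty$ of that smaller buffer, which meets the constraint.

Theorem 3 gives $N'\le\Omega(\varepsilon)+B+1$, and hence $\Omega(\varepsilon_{N'})\le\Omega(\varepsilon)+2B+1$. All the $\omega_s$ are nonincreasing, so $\omega_s(\varepsilon_{N'})=\omega_s(\varepsilon)+O(1)$. By (7),
$$y_j=b_-\ln\tfrac1\varepsilon+O(1),\qquad L:=y_k-y_j=\tfrac V{2\varepsilon}+O(1).$$

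Let $Y$ be the stationary residual and $W=(Y-y_k)^+$. The next value of $W$ is at most $(W+a-k)^+$. Squaring and taking expectations, as in [13], gives $\mathbb EW\le A^2/(2(k-m))$. If $m$ is not an integer, then $j=k$ and the proof is complete.

Let $m$ be an integer, and put $z=q-m-y_m$, so that $\mathbb EY=y_m+\mathbb Ez$. Rate $m$ is used exactly when $z\in[0,L]$. Convexity gives
$$P_s\ge P_m+\tfrac12(c_m+c_{m+1})(s-m)+\tfrac12\Delta_m|s-m|.$$
The mean rate is $m$, so $\Pr\{z\notin[0,L]\}\le2\varepsilon/\Delta_m$.

Let $E$ be the event $z\notin[A,L-A]$. From any state of $E$ in $[0,L]$, a run of at most $A$ empty or $A$ full batches takes $z$ out of $[0,L]$. By stationarity, $\Pr(E)=O(\varepsilon)$.

Define $f(z)=z^3/3-Lz^2/2$ on $[0,L]$, and extend it continuously by constants. Outside $E$, its expected one-step change is $\sigma^2(z-L/2)+\mathbb E(a-m)^3/3$. On $E$, it changes by at most $2A^2L$ in absolute value. The stationary expected change is zero, so
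$$\mathbb E[z-L/2;\,E^c]=O(1+L\varepsilon)=O(1).$$
Also,
$$\mathbb E[z-L/2;\,E]\le\tfrac L2\Pr(E)+\mathbb EW+A=O(1).$$
Thus $m(D^*-1)\le\mathbb EY\le y_j+L/2+O(1)$, as required. ∎

## Appendix E: Proof of Theorem 5

**Part I. Counting the steps.** The chain in Lemma 1 has $M$ steps. By the proof of Theorem 2, they cover $\mathcal L$ and each lies on a supporting line. So there are at most $M$ segments.

By Theorem 3 and (7), $y_s^\infty=O(1)$ for $s<j$ and $y_s^\infty=N-O(1)$ for $s>k$, while
$$y_j^\infty=b_-\ln\tfrac1{\varepsilon_N}+O(1),\qquad y_k^\infty=N-b_+\ln\tfrac1{\varepsilon_N}+O(1).$$
Since $\Omega(\varepsilon_N)=N+O(1)$, the logarithm equals $N/(b_-+b_+)+O(1)$ at noninteger load and $\ln N+O(1)$ at integer load. Summing gives the formula for $M$.

From now on, assume that all $\alpha_a>0$.

**Part II. Every step changes the delay.** From a state $q<y_A+A$, a batch of size $s(q)+1\le A$ leads to $q+1$. So all states up to $y_A+A$ are recurrent.

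The map $q\mapsto q-s(q)$ is nondecreasing, and raising $y_s$ increases it at the recurrent state $y_s+s$. Drive the old and the new policy by the same arrivals from state $0$. The new residual is never smaller, and it is strictly larger with positive frequency. Hence the delay strictly increases.

**Part III. Generic steps have distinct slopes.** It suffices to show that, for each $\mu$, at most one pair $(y,s)$ with $s\le A$ satisfies $w(y)=\gamma_s$.

Suppose first that $w(y)=w(y+1)\le\gamma_A$. By (3) and full support, $u(y)=\dots=u(y+A+1)$. Then $w(y)=1+u(y+A)\ge1+w(y)$, which is impossible. So each $s$ occurs in at most one pair.

Next order the list by (10) with $\boldsymbol y=\boldsymbol y^+$. For $y\le y_A^+$, (3) is the cost equation of a chain that pays $1$ per move and pays $\gamma_i$ on absorption at the entry $\gamma_i$. Absorption is certain, because an empty batch either absorbs the chain or lowers its index. Hence
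$$w(y)=\tau_y+\mu\,\boldsymbol\pi_y\cdot\boldsymbol c,\qquad\boldsymbol c=(c_1,\dots,c_A).$$
Here $\tau_y\ge1$ and the probability vector $\boldsymbol\pi_y$ depend only on $\boldsymbol y^+$ and the arrival law.

Two pairs $(y,s)$ and $(y',s')$ with $s\ne s'$ would give
$$\tau_{y'}(c_s-\boldsymbol\pi_y\cdot\boldsymbol c)=\tau_y(c_{s'}-\boldsymbol\pi_{y'}\cdot\boldsymbol c)>0 .$$
The coefficient of $c_s$ is then positive on the left and nonpositive on the right. So $\boldsymbol c$ lies in one of countably many hyperplanes. Outside their union, the $M$ steps occur at distinct multipliers and form $M$ distinct segments. ∎
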